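# Minimax Regret in Adversarial Markov Decision Processes with Cumulatively Optimistic Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost predictors can make the regret in an Adversarial Markov Decision Process (AMDP) almost independent of the number of states and actions. Moon and Hashemi obtain such bounds under bandit feedback, provided that no prediction ever exceeds the true cost. When the total prediction error is of the order of the number of episodes $T$, their rates are $T^{2/3}$ and $T^{3/4}$. We ask how far this assumption can be relaxed, and require only that the running totals of the predictions stay below those of the costs, within $\ell_1$ distance $B$. With known transitions, we prove that the minimax regret is $T^{1/2}B^{1/4}$ against adaptive adversaries and, for $B\ge T$, $(TB)^{1/3}$ against oblivious ones, up to logarithms and powers of the episode length. At $B=T$, both exponents therefore survive the relaxation and become optimal. The oblivious upper bound uses a potential that is affine in each of several cost estimates, which removes the usual second-order term from the analysis. We also treat other norms, and show that two other natural relaxations force linear regret.

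## 1 Introduction

In an AMDP, a learner repeatedly traverses a fixed environment whose costs change arbitrarily between episodes. If it sees costs only along its own trajectory, its regret grows with the square root of the number of state-action pairs [1]. This guarantee is empty when there are more pairs than episodes.

Moon and Hashemi [2] avoid this dependence by supplying a predictor $M_t$ of each cost function $c_t$. Their bandit bounds are logarithmic in the size of the AMDP. They grow as the $2/3$ power of $\sum_t\|c_t-M_t\|_1$ in expectation, and as its $3/4$ power with high probability. Both require the predictor to be *optimistic*: $M_t\le c_t$ at every pair in every episode.

Many reasonable predictors violate this condition. A forecast may repeat older costs, announce a storm of the right size too late, or overshoot occasionally after a long conservative stretch. In each case the predicted *running total* still stays below the true one. We call this property *cumulative optimism*, and write $B$ for the largest $\ell_1$ distance between the two totals. For an optimistic predictor, $B$ is exactly the error $\sum_t\|c_t-M_t\|_1$ used in [2]. Our contributions are as follows.

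- Against adaptive adversaries, we prove a lower bound of $\Omega(T^{1/2}B^{1/4})$ and match it in every AMDP with known transitions.
- Against oblivious adversaries, we prove a lower bound of $\Omega(\sqrt T+(TB)^{1/3})$. We match it in every AMDP when $B\ge T$, and for all $B$ when transitions are deterministic.
- For $\ell_p$ distances with $p>1$, we show that stochastic transitions are polynomially harder than deterministic ones, although both are known to the learner.
- We show that optimism summed over state-action pairs, which [2, Section 6] suggests is sufficient, permits linear regret. So does optimism of the final totals alone.

At $B=T$ the optimal exponents are thus $2/3$ and $3/4$, and the type of adversary decides which applies. This does not make the bounds of [2] tight under their own, stronger assumption. There, $\tilde O(\sqrt{T+B})$ is already known for one-step episodes and oblivious adversaries [3]. Our lower bounds show that such an improvement cannot survive the passage to running totals.

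## 2 Background and Related Work

We use the episodic loop-free model of [1, 2]. The states $\mathcal X$ form layers $\mathcal X_0=\{x_0\},\dots,\mathcal X_L=\{x_L\}$, the action set is $\mathcal A$, and a known kernel $P$ leads from each layer to the next. Put $d=|\mathcal X||\mathcal A|$. Vectors are indexed by non-terminal state-action pairs, and products, maxima and inequalities act coordinatewise. The set of occupancy measures is $\Delta(\mathcal M)$. Each of its elements has total mass $L$.

In episode $t$ the adversary fixes $c_t$ and $M_t$, with entries in $[0,1]$. The learner sees $M_t$, selects $\rho_t\in\Delta(\mathcal M)$, runs the induced policy, and observes $c_t$ on the visited pairs. We write $I_t$ for the indicator vector of these pairs. The regret is
$$\mathcal R_T(\rho^*)=\sum_{t=1}^T\langle\rho_t-\rho^*,c_t\rangle .$$
An *oblivious* adversary fixes all costs and predictors in advance. An *adaptive* adversary may base them on earlier trajectories. Let
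$$C_t=\sum_{s\le t}c_s,\qquad N_t=\sum_{s\le t}M_s,\qquad \sigma_t=c_t-M_t,\qquad \xi_t=C_t-N_t .$$

**Definition 1.** The predictors are *cumulatively optimistic with slack $B$* if, on every play of the game, $\xi_t\ge0$ and $\|\xi_t\|_1\le B$ for all $t\le T$.

The learner knows $T\ge2$ and $B$. For a confidence level $\delta\in(0,1)$, we write $\iota=\log(8dT^2/\delta)$.

**Policy search in AMDPs.** Our algorithms use entropy-regularized planning [4]. For a vector $Y$ and a rate $\eta>0$, set $V(x_L)=0$ and
$$Q(x,a)=Y(x,a)+\sum_{x'}P(x'|x,a)V(x'),\qquad V(x)=-\frac1\eta\log\Big(\frac1{|\mathcal A|}\sum_a e^{-\eta Q(x,a)}\Big).$$
Let $F(Y)=V(x_0)$, and let $\rho(Y)$ be the occupancy measure of the policy $\pi(a|x)\propto e^{-\eta Q(x,a)}$.

**Learning with predictors.** Regret bounds in terms of prediction error are known for linear optimization [5], bandits [6], contextual bandits [7] and AMDPs [2, 8]. The bounds of Li, Tsuchiya and Yamanishi [8] have square-root dependence on the error but polynomial dependence on $d$. The bandit bounds of Bubeck, Cohen and Li [9] retain an additive term linear in $d$. Apart from [2], the closest work is that of Gofer and Gilboa [3], whose learner receives a lower bound on every loss in every round. All these results sum a norm of the errors, whereas Definition 1 takes a norm of their sum. The former can be of order $dT$ when $B=d$. We know of no earlier sublinear bound under Definition 1 when $B=T\le d$.

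**Estimators and hard instances.** We borrow implicit exploration and its concentration argument from Neu [10], and exponential perturbations from Kalai and Vempala [11]. The potential (1) below is the polar form [12] of a Taylor polynomial. Independent copies were used to estimate analytic functions without bias in [13]. Our hard instances draw on the planted arm of Auer et al. [14] and the repeated blocks of Weinberger and Ordentlich [15]. The device of withdrawing an advantage once the learner finds it appears in [16, 17].

## 3 Learning under Cumulative Optimism

We first record the properties of the planner that both algorithms need.

**Lemma 1.** *Fix $Y$, and let $r=1/(8\eta L^2)$.*

*(a) $F$ is concave and nondecreasing, $F(0)=0$, and $\nabla F=\rho$. For all $\rho^*\in\Delta(\mathcal M)$, $F(Y)\le\langle\rho^*,Y\rangle+L\eta^{-1}\log|\mathcal A|$.*

*(b) There is a nonnegative matrix $\mathcal K$, depending on $Y$, with row sums at most $L^2$, such that for all $g\ge0$,*
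$$\rho(Y+g)\ge\rho(Y)(1-\eta\mathcal Kg),\qquad \langle\rho(Y),g\rangle\le F(Y+g)-F(Y)+\eta L^2\langle\rho(Y),g^2\rangle .$$

*(c) If $k\ge1$ and $\|u_1\|_\infty,\dots,\|u_k\|_\infty\le r/9$, then*
$$|D^k\rho(Y)[u_1,\dots,u_k]|\le k!\,3^{-k}\rho(Y),\qquad |D^kF(Y)[u_1,\dots,u_k]|\le 2Lr\,k!\,3^{-k}.$$

**Floored estimates.** The errors $\sigma_t$ may now have either sign, but $N_t$ remains a valid floor for the cumulative cost. Our first algorithm estimates costs only at frequently visited pairs, and relies on this floor elsewhere.

> **Algorithm 1 (Floored estimates).** Input: $\eta$, a threshold $\gamma$, and a vector $z\ge0$, which is zero until Section 5.1. Set $\hat C_0=0$. In episode $t$:
>
> 1. Play $\rho_t=\rho(\hat C_{t-1}-z)$.
> 2. Set $\hat c_t=\dfrac{c_tI_t}{\rho_t+\eta}\,\mathbb 1\{\rho_t>\gamma\}$.
> 3. Set $\hat C_t=\max\{\hat C_{t-1}+\hat c_t,\ N_t\}$.

**Multi-affine estimates.** Because $F$ is curved, Algorithm 1 pays for the variance of every pair it estimates. Against an oblivious adversary this payment can be avoided. We keep $J$ estimates $Y^1,\dots,Y^J$ near a center $Z$, and replace $F$ by
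$$G(Z;Y^1,\dots,Y^J)=\sum_{S\subseteq\{1,\dots,J\}}\frac{(J-|S|)!}{J!}\,D^{|S|}F(Z)\big[(Y^j-Z)_{j\in S}\big].\tag{1}$$
When the estimates coincide, this is the degree-$J$ Taylor polynomial of $F$ at $Z$.

**Lemma 2.** *$G$ is affine in each $Y^j$. If $\|Y^{j'}-Z\|_\infty\le r/9$ for all $j'\ne j$, then $J\nabla_{Y^j}G$ is an occupancy measure between $\frac12\rho(Z)$ and $\frac32\rho(Z)$. If the same bound also holds for $j'=j$, then $|G-F(Z)|\le Lr$ and $\|\nabla_ZG\|_1\le L3^{-J}$.*

Updating one estimate at a time therefore produces no second-order term, and moving the center is almost free. Define
$$\rho^j=\begin{cases}J\nabla_{Y^j}G&\text{if }\|Y^{j'}-Z\|_\infty\le r/18\text{ for all }j'\in\{1,\dots,J\}\setminus\{j\},\\ \rho(Z)&\text{otherwise,}\end{cases}\qquad \bar\rho=\frac1J\sum_{j=1}^J\rho^j.\tag{2}$$
Note that $\rho^j$ does not depend on $Y^j$. By Lemma 2, $2\bar\rho-\rho(Z)$ is always an occupancy measure.

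It remains to keep the estimates close together. An extra estimate $Y^0$ supplies the center, and all estimates are periodically pulled toward the predicted total.

> **Algorithm 2 (Multi-affine estimates).** Input: an epoch length $\tau$, an integer $J$, and a radius $\beta$. Set $\gamma=1/\tau$ and $q=2(J+1)$, and choose $\eta$ so that $r=90\beta$. Start from $Y^0=\dots=Y^J=0$. In each epoch of $\tau$ episodes (the last may be shorter):
>
> 1. Set $Z=Y^0$, $\mu=\rho(Z)$ and $\kappa=\gamma/\max\{\mu,\gamma\}$.
> 2. In each episode $t$, draw an independent label $j_t$. It equals $\bot$ with probability $1/2$ and each of $0,\dots,J$ with probability $1/q$.
>    - If $j_t=\bot$, play $2\bar\rho-\mu$ and discard the feedback.
>    - Otherwise play $\mu$ and add $q\hat c_t$ to $Y^{j_t}$, where $\hat c_t=M_t+\dfrac{\sigma_tI_t}{\mu}\mathbb 1\{\mu>\gamma\}$.
> 3. After the last episode $t$ of the epoch, let $\alpha$ be $N_t$ clipped to $[Y^0-2\beta,\,Y^0+2\beta]$. Replace each $Y^j$, $0\le j\le J$, by $(1-\kappa)Y^j+\kappa\alpha$.

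The estimator in step 2 is a truncated form of the one in [2, 6].

## 4 Minimax Regret Bounds

In this section $1\le B\le T^2$, and every adversary satisfies Definition 1. At $B=T^2$ the lower bounds are already linear in $T$. The notations $O$ and $\Omega$ hide absolute constants. We call two bounds matching if they agree up to powers of $L$ and $\log(dT)$.

**Theorem 1 (Adaptive – Lower bound).** *There is an AMDP with $L=1$ and at most $4T$ actions in which, for every learner, some adaptive adversary and some fixed $\rho^*$ give*
$$\mathbb E[\mathcal R_T(\rho^*)]=\Omega\big(T^{1/2}B^{1/4}\big).$$

The predictor in this construction simply repeats the costs from $\lfloor\sqrt B\rfloor$ episodes earlier. The next result shows that no predictor and no transition structure is substantially worse.

**Theorem 2 (Adaptive – High probability).** *In every AMDP, Algorithm 1 can be tuned so that, against every adaptive adversary, with probability at least $1-\delta$,*
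$$\max_{\rho^*}\mathcal R_T(\rho^*)=O\big(L^2\sqrt\iota\;T^{1/2}B^{1/4}\big).$$

At $B=T$ this recovers the $T^{3/4}$ rate of [2, Theorem 3] under a weaker assumption. By Theorem 1, the exponent cannot be lowered even in expectation.

We now turn to costs that are fixed in advance.

**Theorem 3 (Oblivious – Lower bound).** *There is an AMDP with $L=1$ and at most $4T$ actions in which, for every learner, some oblivious adversary and some $\rho^*$ give*
$$\mathbb E[\mathcal R_T(\rho^*)]=\Omega\big(\sqrt T+(TB)^{1/3}\big).$$

In particular, slack $B=1$ already forces regret of order $\sqrt T$. A bound in terms of the error alone, as in [2], is therefore impossible under Definition 1.

**Theorem 4 (Oblivious – Expected).** *In every AMDP, Algorithm 2 can be tuned so that, for every oblivious adversary and every $\rho^*$,*
$$\mathbb E[\mathcal R_T(\rho^*)]=O\Big(L^3\log^3(dT)\,\big(T^{2/3}+(TB)^{1/3}\big)\Big).$$

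Theorems 3 and 4 match whenever $B\ge T$. At $B=T$ they give the $T^{2/3}$ rate of [2, Theorem 2], which is now optimal. Together with Theorem 1, they separate oblivious from adaptive adversaries by a factor of $T^{1/12}$, up to logarithms.

**Proof highlights.** At most $L/\gamma$ pairs have occupancy above $\gamma$. Ignoring $L$, Algorithm 1 pays $\eta T/\gamma$ to estimate them. Trusting the predictor elsewhere costs $\sum_t\langle w_t,\sigma_t\rangle$, where $w_t=\min\{\rho_t,\gamma\}$. Summation by parts gives
$$\sum_{t=1}^T\langle w_t,\sigma_t\rangle=\langle w_T,\xi_T\rangle+\sum_{t<T}\langle w_t-w_{t+1},\xi_t\rangle.\tag{3}$$
In expectation, each entry of $w_t$ falls by at most about $\eta\gamma$ per episode. The regret is thus of order $1/\eta+\eta T/\gamma+\eta\gamma BT$, and $\gamma=B^{-1/2}$ yields Theorem 2.

In Algorithm 2 the middle term disappears. Instead, each of the $T/\tau$ averaging steps discards some estimated cost. The discarded signal is at most the slack and is weighted by $O(\gamma)$, so it costs $O(B/\tau)$ per step. The discarded trajectory noise in $Y^j$ is weighted by $\rho^j$. Against an oblivious adversary, $\rho^j$ is conditionally independent of that noise, so this part has mean zero. Balancing $\tau$ against $TB/\tau^2$ gives $(TB)^{1/3}$. The additional $T^{2/3}$ term comes from the randomness of the labels.

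## 5 Extension

### 5.1 Deterministic Transitions

With deterministic transitions, as in the navigation task of [2], the term $T^{2/3}$ can be removed. A random initial vector $z$ ensures that few pairs are nearly optimal at any one time.

**Theorem 5 (Deterministic – Oblivious – High probability).** *Let $P$ be deterministic and $1\le B\le T^2$. Algorithm 1 with a random $z$ can be tuned so that, against every oblivious adversary, with probability at least $1-\delta$,*
$$\max_{\rho^*}\mathcal R_T(\rho^*)=O\Big(L^3\iota^2\big(\sqrt T+(TB)^{1/3}\big)\Big).$$

This matches Theorem 3 for every $B$.

### 5.2 Other Norms

Fix $1\le p<\infty$, replace $\|\xi_t\|_1$ by $\|\xi_t\|_p$ in Definition 1, and let $1\le B\le T^{1+1/p}$. Define
$$R_{\rm ad}=T^{\frac12}B^{\frac p{2p+2}},\qquad R_{\rm ob}=\max\big\{\sqrt T,\ (TB)^{\frac p{2p+1}}\big\},\qquad R_{\rm det}=\max\big\{\sqrt T,\ T^{\frac1{p+2}}B^{\frac p{p+2}}\big\}.$$

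**Theorem 6 ($\ell_p$ slack).** *The following bounds hold. The upper bounds hold in the sense of Theorems 2, 4 and 5 respectively, with the same prefactors. The lower bounds hold in expectation, in AMDPs with $L\le2$ and $d=O(T)$.*

| Adversary | Transitions | Lower bound | Upper bound |
|---|---|---|---|
| adaptive | deterministic or stochastic | $R_{\rm ad}$ | $R_{\rm ad}$ |
| oblivious | stochastic | $R_{\rm ob}$ | $R_{\rm ob}+T^{2/3}$ |
| oblivious | deterministic | $R_{\rm det}$ | $R_{\rm det}$ |

For example, when $p=2$ and $B=T$, all three rows are tight, with rates $T^{5/6}$, $T^{4/5}$ and $T^{3/4}$.

### 5.3 Relaxations That Fail

Definition 1 concerns every pair and every prefix of the episodes. Neither requirement can simply be dropped.

**Theorem 7 (Linear regret).** *Let $T$ be even, $L=1$ and $|\mathcal A|=2T+1$. Under either of the following conditions, every learner has expected regret at least $T/8$ against some oblivious adversary with $\sum_t\|\sigma_t\|_1\le T$:*

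*(a) $\langle\omega,\sigma_t\rangle\ge0$ for all $t$, where $\omega$ is any prescribed positive weight vector;*

*(b) $\xi_T=0$.*

## 6 Conclusion

Predictors that are optimistic only in their running totals still give regret that depends logarithmically on the size of an AMDP. When the slack is of order $T$, the optimal exponents are $2/3$ for oblivious adversaries and $3/4$ for adaptive ones.

One gap remains in the $\ell_1$ case. For stochastic transitions, oblivious adversaries and $1<B<T$, our bounds place the rate between $\sqrt T+(TB)^{1/3}$ and $\min\{T^{2/3},T^{1/2}B^{1/4}\}$. We have not optimized the powers of $L$, and we leave unknown slack and unknown transitions open.

## A Proofs

We work with $\ell_p$ slack throughout. Theorems 1–5 are the case $p=1$. Let $\mathbb E_t$ denote expectation given the first $t-1$ episodes, $c_t$, $M_t$ and $z$. We use three elementary facts.

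First, if $0\le w\le\gamma$ and $\|w\|_1\le L$, Hölder's inequality gives
$$\langle w,\xi_t\rangle\le\Gamma:=L\gamma^{1/p}B.\tag{4}$$

Second, let $X_t\in[0,b]$ be adapted. Since $e^x\le1+2x$ on $[0,1]$, Markov's inequality shows that with probability at least $1-e^{-\iota}$,
$$\sum_tX_t\le2\sum_t\mathbb E_tX_t+b\iota.\tag{5}$$

Third, a lower-bound instance with slack $O(B)$ suffices. Dividing all costs and predictors by a constant divides both slack and regret by that constant.

### A.1 Proof of Lemma 1

Part (a) follows by backward induction. Each $V(x)$ is a concave nondecreasing function of $Q(x,\cdot)$, has gradient $\pi(\cdot|x)$, and is at most $\min_aQ(x,a)+\eta^{-1}\log|\mathcal A|$.

Let $\pi$ be the policy at $Y$. When $Y$ is replaced by $Y+u$, the changes in $Q$ and $V$ satisfy
$$\Delta Q=u+P\,\Delta V,\qquad \Delta V(x)=-\frac1\eta\log\sum_a\pi(a|x)e^{-\eta\Delta Q(x,a)}.$$
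The probability of a trajectory $(x_l,a_l)_{l<L}$ is multiplied by
$$\exp\Big(\eta\sum_{l<L}\big(\Delta V(x_l)-\Delta Q(x_l,a_l)\big)\Big).\tag{6}$$

(b) Take $u=g\ge0$, and let $Q^\pi_g$ be the ordinary action-value function of $\pi$ for the cost $g$. Induction and Jensen's inequality give $\Delta V\ge0$ and $\Delta Q\le Q_g^\pi$. Hence (6) is at least $1-\eta S$, where $S=\sum_lQ^\pi_g(x_l,a_l)$.

Define $(\mathcal Kg)(i)=\mathbb E_\pi[S\mid\text{pair }i\text{ is visited}]$, with value zero for unreachable $i$. This map is linear and nonnegative, and $\mathcal K\mathbf 1\le L^2$. The first inequality follows.

Let $\Sigma=\sum_lg(x_l,a_l)$. By concavity,
$$F(Y+g)-F(Y)\ge\langle\rho(Y+g),g\rangle\ge\mathbb E_\pi[(1-\eta S)\Sigma].$$
Each summand of $S$ is a conditional expectation of a variable in $[0,\Sigma]$, so $\mathbb E_\pi S^2\le L^2\mathbb E_\pi\Sigma^2$. By Cauchy–Schwarz, $\mathbb E_\pi[S\Sigma]\le L\,\mathbb E_\pi\Sigma^2\le L^2\langle\rho(Y),g^2\rangle$.

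(c) Let $u$ be complex with $\|u\|_\infty\le r$. If $|\zeta_a|\le s\le1/4$ for all $a$, the principal logarithm satisfies
$$\Big|\log\sum_a\pi(a|x)e^{\zeta_a}\Big|\le-\log(2-e^s)\le s(1+2s).$$
Since $2L\eta r=1/(4L)$, backward induction shows that $\Delta Q$ and $\Delta V$ are holomorphic in $u$. With $n$ decisions remaining, their moduli are at most $nr(1+\frac1{2L})^n\le2Lr$. The exponent in (6) then has modulus at most $1/2$. Therefore
$$|\rho(Y+u)-\rho(Y)|\le\rho(Y),\qquad |F(Y+u)-F(Y)|\le2Lr.$$
Put $u=\sum_{i\le k}\zeta_iu_i$ and apply Cauchy's estimate on the polydisc $|\zeta_i|\le9/k$. The mixed derivative at zero is at most $(k/9)^k\le k!\,3^{-k}$ times the corresponding bound above. ∎

### A.2 Proof of Lemma 2

Each term of (1) contains $Y^j$ at most once, so $G$ is affine in $Y^j$. Write $u_S=(Y^{j'}-Z)_{j'\in S}$. Since $\nabla F=\rho$,
$$J\nabla_{Y^j}G=\sum_{S\not\ni j}\frac{(J-1-|S|)!}{(J-1)!}D^{|S|}\rho(Z)[u_S].$$
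Here and in (1), the coefficients of the sets of size $k$ sum to $1/k!$. Lemma 1(c) and $\sum_{k\ge1}3^{-k}=1/2$ now give $|J\nabla_{Y^j}G-\rho(Z)|\le\rho(Z)/2$ and $|G-F(Z)|\le Lr$.

The map $\rho(\cdot)$ satisfies the flow equations, so its derivatives satisfy their homogeneous version. Thus $J\nabla_{Y^j}G$ is a nonnegative solution of the flow equations, that is, an occupancy measure.

Finally,
$$\nabla_ZG=\sum_S\frac{(J-|S|)!}{J!}D^{|S|}\rho(Z)[u_S]-\sum_j\nabla_{Y^j}G .$$
A proper subset $S$ occurs in the second sum $J-|S|$ times, each with coefficient $(J-1-|S|)!/J!$, so its terms cancel. Only $S=\{1,\dots,J\}$ remains, and Lemma 1(c) bounds that term by $3^{-J}\rho(Z)$. ∎

### A.3 Proof of Theorem 1

Let $b=\lfloor B^{p/(p+1)}\rfloor$, $m=\lfloor T/b\rfloor$ and $\varepsilon=1/(6\sqrt m)$. Use $4b$ actions and $m$ blocks of $b$ episodes. Any remaining episodes have zero cost.

Draw independent bits $s_{j,a}$, one for each block $j$ and action $a$. In block $j$, action $a$ costs $s_{j,a}$ up to and including its first play in that block, and $1/2$ afterward. Set $M_t=c_{t-b}$, with $M_t=0$ for $t\le b$. Then $\xi_t$ is the sum of the last $\min\{t,b\}$ cost vectors. Hence $0\le\xi_t\le b$ and $\|\xi_t\|_p\le(4b)^{1/p}b\le4B$.

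Under $\mathbb P^0$ all bits are fair. Under $\mathbb P^i$ the bits of action $i$ have mean $1/2-\varepsilon$ instead. Let $n_i$ be the number of blocks in which $i$ is played. Since $\sum_in_i\le bm$, some $i$ has $\mathbb E^0n_i\le m/4$. The divergence between $\mathbb P^0$ and $\mathbb P^i$ is at most $4m\varepsilon^2$, so Pinsker's inequality gives
$$\mathbb E^in_i\le m/4+m\sqrt{2m\varepsilon^2}\le m/2.$$

Predictors reveal only earlier blocks. Thus the time at which $a$ is first played in block $j$, if at all, is independent of $s_{j,a}$. Under $\mathbb P^i$, the learner's expected cost is therefore $bm/2-\varepsilon\mathbb E^in_i$.

Action $i$ carries its bit for at least one episode of each block, and for all $b$ episodes if it is not played there. Its expected total cost is at most $bm/2-\varepsilon\mathbb E^i[n_i+b(m-n_i)]$. The expected regret to $i$ is thus at least
$$\varepsilon bm/2=b\sqrt m/12=\Omega(\sqrt{bT})=\Omega(R_{\rm ad}).$$
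Some realization of the bits attains this average, and it defines the required adversary. ∎

### A.4 Proof of Theorem 2

Let $w_t=\min\{\rho_t,\gamma\}$, and let $n_t$ be the number of pairs with $\rho_t>\gamma$.

**Lemma 3.** *Against any adaptive adversary with $\xi_t\ge0$, Algorithm 1 satisfies the following with probability at least $1-\delta/2$. For all $t$, $N_t\le\hat C_t\le C_t+\iota/\eta$. For all $\rho^*$,*
$$\mathcal R_T(\rho^*)\le L\|z\|_\infty+\sum_t\langle w_t,\sigma_t\rangle+O\Big(\frac{L\iota}\eta+\eta L^2\sum_t(L+n_t)+L^3\iota\Big).$$

**Proof.** As in [10], the inequality $x/(1+x)\le\log(1+x)$ gives $\eta\hat c_t\le\log(1+\eta c_tI_t/\rho_t)$ at every reachable pair. Hence $\mathbb E_te^{\eta(\hat c_t-c_t)}\le1$. By Markov's inequality and a union bound, with probability $1-\delta/8$ the sum of $\hat c_t-c_t$ over every interval is at most $\iota/\eta$ at every pair. Since
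$$\hat C_t=\max_{0\le s\le t}\Big\{N_s+\sum_{s<s'\le t}\hat c_{s'}\Big\}$$
and $N_s\le C_s$, the first claim follows.

Let $g_t=\hat C_t-\hat C_{t-1}$. From $\hat C_{t-1}\ge N_{t-1}$ we get $\hat c_t\le g_t\le\max\{\hat c_t,M_t\}$. At every pair,
$$\rho_t(c_t-g_t)\le(\rho_t-\gamma)_+(c_t-\hat c_t)+w_t\sigma_t-\gamma(g_t-M_t).$$
Where $\rho_t>\gamma$, this follows from $g_t\ge\hat c_t$. Elsewhere $\hat c_t=0$, and it follows from $g_t\le M_t$. Since $\sum_t(g_t-M_t)=\hat C_T-N_T\ge0$, summing gives
$$\sum_t\langle\rho_t,c_t\rangle\le\sum_t\langle\rho_t,g_t\rangle+\sum_t\langle(\rho_t-\gamma)_+,c_t-\hat c_t\rangle+\sum_t\langle w_t,\sigma_t\rangle.\tag{7}$$

For the first sum on the right, note that $\rho_tg_t^2\le\rho_t+\hat c_t$. Lemma 1(b) bounds this sum by
$$F(\hat C_T-z)-F(-z)+\eta L^2\sum_t(L+\|\hat c_t\|_1).$$
By Lemma 1(a) and the first claim, $F(\hat C_T-z)-F(-z)\le\langle\rho^*,C_T\rangle+2L\iota/\eta+L\|z\|_\infty$. The variable $\eta\|\hat c_t\|_1$ lies in $[0,L]$ and has conditional mean at most $\eta n_t$. By (5), its sum is at most $2\eta\sum_tn_t+L\iota$.

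Each term of the second sum in (7) lies in $[-L,L]$ and has conditional mean at most $\eta n_t$. By the Azuma–Hoeffding inequality, that sum is at most $\eta\sum_tn_t+O(L\sqrt{T\iota})$ with probability $1-e^{-\iota}$. The bound $\sqrt{T\iota}\le\iota/\eta+\eta T$ completes the proof. ∎

Now set $k=B^{p/(p+1)}$, $\gamma=1/k$ and $z=0$. Then $n_t\le Lk$ and $\Gamma=Lk$. Let $X_t=\langle(w_t-w_{t+1})_+,\xi_t\rangle$, which lies in $[0,\Gamma]$ by (4).

For $0\le\lambda\le1$ we have $\min\{\lambda x,\gamma\}\ge\lambda\min\{x,\gamma\}$. Lemma 1(b) therefore gives $(w_t-w_{t+1})_+\le\eta w_t\,\mathcal K_tg_t$, where $\mathcal K_t$ is the matrix at $\hat C_{t-1}$. The quantities $w_t$, $\mathcal K_t$ and $\xi_t$ are fixed before the trajectory is drawn, and $\mathbb E_tg_t\le2$. Hence $\mathbb E_tX_t\le2\eta L^2\Gamma$.

Combining (3), (5) and Lemma 3, with probability at least $1-\delta$,
$$\max_{\rho^*}\mathcal R_T(\rho^*)=O\big(L\iota/\eta+\eta L^3kT+L^3k\iota\big).$$
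Take $\eta=L^{-1}\sqrt{\iota/(kT)}$. If $L^2k\iota\le T$, the right side is $O(L^2\sqrt{kT\iota})$. Otherwise that bound follows from $\mathcal R_T\le LT$. Finally, $\sqrt{kT}=R_{\rm ad}$. ∎

### A.5 Proof of Theorem 3

With $b=1$, the adversary of Section A.3 is oblivious, has slack at most $4$, and forces regret $\Omega(\sqrt T)$. This settles the case $B\le\sqrt T$.

Otherwise let $k=\max\{2,\lfloor(B^2/T)^{p/(p+2)}\rfloor\}\le T$ and $\varepsilon=\frac16\sqrt{k/T}$. Use $k$ actions with independent Bernoulli costs. A uniformly chosen action $i$ has mean $1/2-\varepsilon$, and the others have mean $1/2$. Define the predictors by $N_t=(t/2-3\sqrt{kT})_+$ at every action.

The predictors carry no information, so the argument of [14] applies. Let $n_i$ count the plays of $i$, and let $\mathbb E^0$ refer to fair costs. The chain rule and Pinsker's inequality give $\mathbb E^in_i\le\mathbb E^0n_i+T\sqrt{2\varepsilon^2\mathbb E^0n_i}$. Averaged over $i$, this is at most $3T/4$. The expected regret to $i$ is therefore at least $\varepsilon T/4=\sqrt{kT}/24$.

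Let $E$ be the event that $|C_t-t/2|\le3\sqrt{kT}$ for all $t$ and all actions. On $E$ we have $0\le\xi_t\le6\sqrt{kT}$, so $\|\xi_t\|_p\le6k^{1/p}\sqrt{kT}\le17B$. Hoeffding's maximal inequality gives $\mathbb P(E^c)\le2ke^{-16k}\le e^{-30}$.

The regret is the sum of a term in $[0,\varepsilon T]$ and a martingale of variance at most $T$. Its second moment is thus at most $kT$. By Cauchy–Schwarz,
$$\mathbb E[\mathcal R_T\mathbb 1_E]\ge\sqrt{kT}\,(1/24-e^{-15})=\Omega(R_{\rm det}).$$
Since $E$ depends only on the costs, some fixed cost sequence in $E$ forces this expected regret. ∎

### A.6 Proof of Theorem 4

Set
$$\tau=\lceil\max\{T^{2/3},R_{\rm ob}\}\rceil\le T,\qquad J=\lceil\log_3T\rceil,\qquad\beta=3q\tau\log(8qdT^4).$$
There are $K\le2T/\tau$ epochs. Epoch $k$ ends at episode $t_k$, with $t_0=0$, and uses $Z_k,\mu_k,\kappa_k,\alpha_k$. Put $w_k=\mu_k\kappa_k=\min\{\mu_k,\gamma\}$, to which (4) applies. Call a pair *heavy* in epoch $k$ if $\mu_k>\gamma$, and *light* otherwise.

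Let $\bar c_t$ equal $c_t$ on heavy pairs and $M_t$ on light pairs. This is the mean of $\hat c_t$ when $\mu_k$ is played. Define an auxiliary vector $\bar Y$ that starts at zero, increases by $\bar c_t$ in every episode, and undergoes step 3 with the same $\kappa_k$ and $\alpha_k$. We write $Y^j_k$ and $\bar Y_k$ for values just before step 3 of epoch $k$.

Let $\rho_t^j$ and $\bar\rho_t$ be the values of (2) at the start of episode $t$. The learner's conditional mean play is $\bar\rho_t$, so
$$\mathbb E[\mathcal R_T(\rho^*)]=\Big(\mathbb E\sum_t\langle\bar\rho_t,\bar c_t\rangle-\langle\rho^*,C_T\rangle\Big)+\mathbb E\sum_t\langle\bar\rho_t,c_t-\bar c_t\rangle.\tag{8}$$

**Step 1: The estimates stay close.** Fix $j\in\{0,\dots,J\}$ and a pair. In epoch $k$, the increments of $Y^j-\bar Y$ are $q\mathbb 1\{j_t=j\}\hat c_t-\bar c_t$. They have conditional mean zero and modulus at most $3q\tau$. Their conditional variance is at most $4q\tau\kappa_k$, because $\tau\kappa_k\ge1$ always and $\tau\kappa_k=1/\mu_k$ on heavy pairs.

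Let $W=\exp(\pm(Y^j-\bar Y)/(3q\tau))$. Since $e^x\le1+x+x^2$ for $|x|\le1$, each episode multiplies the conditional mean of $W$ by at most $e^{\kappa_k/\tau}$. The averaging replaces $W$ by $W^{1-\kappa_k}$. If $W_k$ is the value at the start of epoch $k$, Jensen's inequality and the weighted AM–GM inequality give
$$\mathbb E[W_{k+1}\mid\text{earlier epochs}]\le e^{\kappa_k}W_k^{1-\kappa_k}\le W_k+e.$$
Thus $\mathbb EW\le e^2T\le8T$ at all times. By Markov's inequality and a union bound, the event
$$\mathcal E=\{\|Y^j-\bar Y\|_\infty\le\beta\text{ for all }j\text{ at all times}\}$$
has probability at least $1-T^{-2}$.

On $\mathcal E$, every $Y^j$ stays within $2\beta+\tau\le3\beta$ of $Z_k$ during epoch $k$, and $\alpha_k$ is within $5\beta$ of $Z_k$. After averaging, every $Y^j$ is within $5\beta=r/18$ of both $Z_k$ and $Z_{k+1}$, and hence of every point between them. Lemma 2 and the first case of (2) therefore apply throughout.

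Even off $\mathcal E$, the vectors $Y^j$, $\bar Y$ and $\alpha_k$ have sup norm at most $2q\tau T$. Every sum to which we apply a bound valid only on $\mathcal E$ is consequently $O(LqT^2)$ in absolute value. The complement of $\mathcal E$ contributes only $O(Lq)$ to the expectations below.

**Step 2: The auxiliary vector is optimistic.** We claim that on $\mathcal E$, $\bar Y\le C_{t_k}$ after the averaging in epoch $k$, and
$$\bar Y_k-\alpha_k\le\xi_{t_{k-1}}+\xi_{t_k}.\tag{9}$$
Assume that $\bar Y\le C_{t_{k-1}}$ at the start of the epoch. Then $\bar Y_k\le C_{t_k}+\tau$ everywhere. Moreover, $\bar Y_k\le C_{t_k}=N_{t_k}+\xi_{t_k}$ on heavy pairs, and $\bar Y_k\le N_{t_k}+\xi_{t_{k-1}}$ on light pairs. The clipping rule and $\beta\ge\tau$ give
$$\min\{N_{t_k},\bar Y_k\}\le\alpha_k\le\max\{N_{t_k},\bar Y_k-\beta\}\le C_{t_k}.$$
The left inequality yields (9). On light pairs $\kappa_k=1$, so the new value of $\bar Y$ is $\alpha_k\le C_{t_k}$. On heavy pairs it is a convex combination of two values that are at most $C_{t_k}$. This proves the claim.

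**Step 3: Telescoping the potential.** Initially $G=0$. On $\mathcal E$ it changes in three ways.

- An episode with label $j\in\{1,\dots,J\}$ adds exactly $\frac qJ\langle\rho_t^j,\hat c_t\rangle$, because $G$ is affine in $Y^j$. Other episodes leave $G$ unchanged.
- Carry out the averaging in the order $j=1,\dots,J$, with the center held at $Z_k$. Let $\rho^{k,j}$ be the value of $\rho^j$ when $Y^j$ is replaced. That replacement subtracts $\frac1J\langle\rho^{k,j}\kappa_k,Y_k^j-\alpha_k\rangle$.
- Moving the center to $Z_{k+1}$ changes $G$ by at most $5\beta L3^{-J}\le5\beta L/T$. We also make this move after the last epoch.

By Step 2, the final center is at most $C_T+\beta$. By Lemmas 1(a) and 2, the final value of $G$ is at most $\langle\rho^*,C_T\rangle+L\beta+Lr+L\eta^{-1}\log|\mathcal A|$. The first kind of change has conditional mean $\langle\bar\rho_t,\bar c_t\rangle$. Taking expectations,
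$$\mathbb E\sum_t\langle\bar\rho_t,\bar c_t\rangle-\langle\rho^*,C_T\rangle\le O\big(L^3\beta\log(dT)\big)+\frac1J\sum_{j=1}^J\mathbb E\sum_k\langle\rho^{k,j}\kappa_k,Y_k^j-\alpha_k\rangle.\tag{10}$$

**Step 4: The cost of averaging.** Fix $j\ge1$. Define $\tilde Y^j$ in the same way as $Y^j$, with $\bar c_t$ in place of $\hat c_t$, and split
$$Y_k^j-\alpha_k=(Y_k^j-\tilde Y_k^j)+(\tilde Y_k^j-\bar Y_k)+(\bar Y_k-\alpha_k).$$
Note that $0\le\rho^{k,j}\kappa_k\le\frac32w_k$ always holds.

*First part.* Generate each trajectory from its policy and an independent random seed. Condition on all labels, and on the seeds of all episodes whose label is not $j$. Because the adversary is oblivious, this fixes the whole path of $Y^0$, and hence every $\mu_k$, $\kappa_k$ and $\alpha_k$. It also fixes every estimate other than $Y^j$, and hence $\rho^{k,j}$. The vector $Y_k^j-\tilde Y_k^j$ is then a fixed linear function of the vectors $\hat c_t-\bar c_t$ with $j_t=j$, each of which has conditional mean zero. This part contributes nothing to (10).

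*Second part.* Write $\tilde Y_k^j-\bar Y_k=D_k+X_k$, where $D_k$ is the difference at the start of the epoch and
$$X_k=\sum_{t_{k-1}<t\le t_k}(q\mathbb 1\{j_t=j\}-1)\bar c_t .$$
Given the earlier epochs, each entry of $X_k$ has mean zero and variance at most $q\tau$. Thus $\mathbb E\sum_k\langle w_k,|X_k|\rangle\le KL\sqrt{q\tau}$.

Next, $D_1=0$ and $D_{k+1}=(1-\kappa_k)(D_k+X_k)$, so
$$\mathbb E[D_{k+1}^2\mid\text{earlier epochs}]\le(1-\kappa_k)D_k^2+q\tau\mathbb 1\{\mu_k>\gamma\}.$$
Each epoch has at most $L\tau$ heavy pairs. Summing over pairs and epochs gives $\mathbb E\sum_k\langle\kappa_k,D_k^2\rangle\le KLq\tau^2$. Since $w_k^2/\kappa_k\le\mu_k/\tau$, Cauchy–Schwarz yields
$$\mathbb E\sum_k\langle w_k,|D_k|\rangle\le\sqrt{(KL/\tau)\cdot KLq\tau^2}=KL\sqrt{q\tau}.$$
The second part therefore contributes at most $3KL\sqrt{q\tau}$.

*Third part.* By (4) and (9), it contributes at most $3K\Gamma+O(Lq)$.

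**Step 5: The light pairs.** In epoch $k$, let $v_t=\bar\rho_t\mathbb 1\{\mu_k\le\gamma\}$, so that $0\le v_t\le\frac32w_k$. Summation by parts and $\xi_{t_{k-1}}\ge0$ give
$$\sum_{t_{k-1}<t\le t_k}\langle\bar\rho_t,c_t-\bar c_t\rangle=\sum_{t_{k-1}<t\le t_k}\langle v_t,\sigma_t\rangle\le\tfrac32\Gamma+\sum_{t_{k-1}<t<t_k}\langle v_t-v_{t+1},\xi_t\rangle .$$

Suppose all estimates are within $5\beta$ of $Z_k$ at the start of episode $t$. Let $H_t^j$ be the linear part of the affine map $Y^j\mapsto\sum_{j'}\nabla_{Y^{j'}}G$. Otherwise put $H_t^j=0$. Moving $Y^j$ by a further $5\beta$ keeps it within $r/9$ of $Z_k$, where this map takes values in $[\mu_k/2,3\mu_k/2]$ by Lemma 2. Hence $|H_t^ju|\le\mu_k\|u\|_\infty/(5\beta)$ for every $u$.

On $\mathcal E$, for consecutive episodes of one epoch,
$$\bar\rho_{t+1}-\bar\rho_t=\sum_{j=1}^Jq\mathbb 1\{j_t=j\}H_t^j\hat c_t .$$
The right side has conditional mean $\sum_jH_t^j\bar c_t$, whose modulus is at most $J\mu_k/(5\beta)\le\mu_k/\tau$. On light pairs $\mu_k=w_k$. By (4), the last term of (8) is therefore at most $\frac52K\Gamma+O(Lq)$.

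**Step 6: Conclusion.** Collecting the terms,
$$\mathbb E[\mathcal R_T(\rho^*)]=O\Big(L^3\beta\log(dT)+\frac{LTB}{\tau^{1+1/p}}+LT\sqrt{q/\tau}\Big).$$
Our choice of $\tau$ ensures $TB\le\tau^{2+1/p}$ and $T\le\tau^{3/2}$. Since $\beta=O(\tau\log^2(dT))$, the regret is $O(L^3\tau\log^3(dT))$. ∎

### A.7 Proof of Theorem 5

Let $h=R_{\rm det}$, $k=h^2/T$, $\eta=1/h$, $\gamma=1/(dT)$ and $\lambda=4Lh\iota$. Draw the entries of $z$ independently from the exponential distribution with mean $\lambda$. Then $\sum_t\langle w_t,\sigma_t\rangle\le1$, and $\|z\|_\infty\le\lambda\iota$ with probability at least $1-\delta/8$. We show that $n_t=O(Lk\iota)$ for all $t$ with high probability.

The set $U_t=\{i:\xi_t(i)>h\}$ is fixed in advance and has at most $(B/h)^p\le k$ elements. Let $\mathcal V_t$ be the set of vectors supported on $U_t$ with entries in $\{0,\dots,T\}$. On the event of Lemma 3, $0\le\hat C_t-N_t\le\xi_t+h\iota$. Hence some $v\in\mathcal V_t$ satisfies
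$$0\le\hat C_t-N_t-v\le2h\iota.\tag{11}$$

With deterministic transitions, the policy at $Y$ gives each of the $|\mathcal A|^L$ paths a probability proportional to $e^{-\eta Y(\text{path})}$. Suppose that $\rho_{t+1}(i)>\gamma$. Then some path through $i$ is within $h\log(|\mathcal A|^L/\gamma)\le2Lh\iota$ of optimal for the cost $\hat C_t-z$. By (11), this path is within $\lambda$ of optimal for $N_t+v-z$.

Now fix $t$, a vector $v\in\mathcal V_t$ and a layer, and condition on $z$ outside that layer. For each reachable pair $i$ in the layer, the cheapest path through $i$ costs $a_i-z(i)$, where $a_i$ is fixed. We must count the scores $z(i)-a_i$ that lie within $\lambda$ of the largest score.

Condition on the value of the $(m+1)$st largest score, and on which pairs exceed it. These $m$ pairs exceed it by independent amounts. By memorylessness, each amount stochastically dominates an exponential variable with mean $\lambda$. If more than $m$ scores are within $\lambda$ of the largest, all $m$ amounts are at most $\lambda$. This has probability at most $(1-1/e)^m$.

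There are at most $TL(T+1)^k$ choices of $t$, layer and $v$. A union bound with $m=O(k\iota)$ covers them all with probability at least $1-\delta/8$, and then $n_t\le Lm$ for every $t$. Lemma 3 now gives, with probability at least $1-\delta$,
$$\max_{\rho^*}\mathcal R_T(\rho^*)=O\big(L\lambda\iota+L^3Tk\iota/h+L^3\iota\big)=O(L^3\iota^2h).\qquad∎$$

### A.8 Proof of Theorem 6

Sections A.3–A.7 prove every entry of the table except the lower bound in the second row. If $R_{\rm ob}=\sqrt T$, that bound follows from Section A.5. Otherwise put
$$R=(TB)^{p/(2p+1)},\qquad b=\lfloor R^2/T\rfloor,\qquad m=\lfloor T/b\rfloor,\qquad n=\lceil b\sqrt m\rceil\le2R.$$

Take $L=2$. The initial state has zero cost and leads uniformly to one of $n$ states, each with two actions. Use $m$ blocks of $b$ episodes, followed by zero costs. Independently for each block and state, a fair coin selects one action to cost $0$ and the other to cost $1$ throughout the block. Set $M_t=c_{t-b}$ as before. Then $0\le\xi_t\le b$ and $\|\xi_t\|_p\le(2n)^{1/p}b\le4B$.

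At its first visit to a state within a block, the learner has expected cost $1/2$. The expected number of other visits is at most $m\binom b2/n\le b\sqrt m/2$. Its expected total cost is therefore at least $bm/2-b\sqrt m/4$.

Let $S$ be a sum of $m$ independent fair signs. The best policy in hindsight has expected cost $bm/2-\frac b2\mathbb E|S|$. By Hölder's inequality, $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{m/3}$. Some fixed outcome of the coins thus forces expected regret at least $b\sqrt m/30=\Omega(R)$. ∎

### A.9 Proof of Theorem 7

(a) Let action $0$ have the largest weight, and choose $i$ uniformly among the other $2T$ actions. Set $M_t\equiv1/2$. In every episode, action $i$ costs $0$, action $0$ costs $1$, and all others cost $1/2$. Then $\langle\omega,\sigma_t\rangle\ge0$ and $\|\sigma_t\|_1=1$. Until it plays $i$, the learner's observations do not depend on $i$. It therefore never plays $i$ with probability at least $1/2$, and its expected regret is at least $T/4$.

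(b) Choose $i$ in the same way. Let all costs and predictions equal $1/2$, except that $c_t(i)=0$ for $t\le T/2$ and $M_t(i)=0$ for $t>T/2$. Then $\xi_T=0$ and $\sum_t\|\sigma_t\|_1=T/2$. The argument above gives expected regret at least $T/8$ in the first half. In the second half all actions have the same cost, so the regret does not change.

In both cases, some fixed $i$ attains the average. ∎
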